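# Finite length of model-based Bregman iterations without tameness of the regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ModelBI algorithm of Yang, Zhang, Wang and Cheng extends Bregman iterative regularization to nonconvex nonsmooth losses. Its finite length theorem assumes the Kurdyka-Łojasiewicz property of a surrogate built from the model, the kernel, the regularizer and its conjugate. We prove finite length for every real-valued convex regularizer, including those for which this property fails. We need a bounded level set, a strongly convex kernel with locally Lipschitz gradient, and either a tame loss with uniformly weakly convex models, or a tame model with controlled dependence on its center. Here tame means definable in a polynomially bounded o-minimal structure, for instance semialgebraic. The length bound depends on the regularizer only through a Lipschitz constant, and the regularization weights may vary freely in a compact subset of $(0,\infty)$. For weakly convex models the limit is critical, and the values and iterates converge at rates $O(k^{-1-\beta})$ and $O(k^{-\beta/2})$, with one exponent $\beta>0$ for all regularizers.

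**Keywords:** Bregman iterations, model approximation property, finite length, Lipschitz selection, phase retrieval

## 1. Introduction

This paper concerns iterative regularization for the problem

$$\min_{x\in\mathbb R^d} f(x)+\mu R(x),\tag{$\mathcal P$}$$

where the loss $f$ may be nonconvex and nonsmooth, the regularizer $R$ is convex, and $\mu>0$. Bregman iterations [1] and their linearized form [2] replace $R$ at each step by its Bregman distance to the current point. The iterates then decrease $f$ itself, along a path shaped by $R$.

Benning et al. [3] proved finite length of this path for smooth nonconvex losses, and Zhang et al. [4] extended the result to relatively smooth ones. Using model functions [5, 6], Yang et al. [7] introduced ModelBI for nonsmooth losses and proved the corresponding result [7, Theorem 4.6]. All three theorems assume that a surrogate has the Kurdyka-Łojasiewicz (KL) property. In [7], with model $f(x;y)$ and kernel $h$, the surrogate is

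$$F(x,y,z)=f(x;y)+LD_h(x,y)+\mu\big(R(x)+R^*(z)-\langle z,x\rangle\big).$$

This assumption is usually verified by taking every ingredient, including $R$, to be definable in an o-minimal structure. Convexity does not imply the KL property [8], and $F$ can lack it even when $f(x)=x^2/2$ (Example 6.1). When it does hold, the resulting estimates depend on the fine structure of $R$.

Recent work relaxes other hypotheses. Xu et al. [9] analyze Euclidean model-based methods using only the KL property of a weakly convex objective, but their scheme has no Bregman regularizer. Chen and So [10] and Chen et al. [11] allow limits on the boundary of the kernel's domain, for the Shannon entropy and for separable kernels satisfying a subanalyticity condition. This leaves a natural question: does a tame nonconvex loss force convergence when $R$ is merely convex and finite?

We answer it affirmatively for two classes of models, specified in Assumption 3.2. As in [7], the level set is bounded and the kernel is smooth and strongly convex. Theorem 4.8 and Corollary 4.9 give the following.

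- The iterates have finite length with no KL or definability assumption on $R$, $h$ or $F$. The condition $\sum_k(\mu^k-\mu)<\infty$ of [7] is also removed.
- One length bound holds for all regularizers with a given Lipschitz constant near the level set. It yields $\min_{k\le n}\|x^{k+1}-x^k\|^2=O(n^{-2})$ uniformly over this class, whereas [7, Corollary 4.7] gives $O(n^{-1})$.
- For uniformly weakly convex models, the iterates converge to a critical point at a polynomial rate whose exponent does not depend on $R$.

To our knowledge, the removal of tameness and the uniformity in $R$ are new even for linearized Bregman iterations on nonconvex polynomials. We do not cover extended-valued regularizers, or non-tame losses whose surrogate happens to be KL.

The proof bounds the number of iterations spent between two nearby levels of $f$. It differentiates along tame curves, an idea familiar from Kurdyka [12], but applies this to finite configurations of points. The resulting vectors are joined by the Lipschitz selection theorem of Fefferman and Shvartsman [13]. From their proof we also borrow the nested convex sets obtained by Helly's theorem and the idea of inducting on the number of nondegenerate directions. One step is a discrete version of the sewing argument [14].

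Section 2 collects the tools, and Section 3 states the assumptions and the algorithm. Section 4 contains the analysis. Section 5 treats phase retrieval, Section 6 gives three examples, and Section 7 concludes.

## 2. Preliminaries

We write $\partial$ for the limiting subdifferential and use its calculus as in [15]. For a function $f(x;y)$, the symbols $\partial_xf$ and $\partial f$ denote the partial and the joint subdifferential.

### 2.1. Bregman distance and model functions

For convex $R$ and $p\in\partial R(y)$, put $D_R^p(x,y)=R(x)-R(y)-\langle p,x-y\rangle$. The superscript is omitted for differentiable functions.

**Definition 2.1** (Model approximation property [6, 7]). Functions $f(\cdot\,;y)$ satisfy the *model approximation property* (MAP) for $(f,h)$ with constant $L>0$ if

$$|f(x)-f(x;y)|\le LD_h(x,y)\qquad\text{for all }x,y\in\mathbb R^d.\tag{1}$$

### 2.2. Tame functions

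Fix a polynomially bounded o-minimal structure on the real field [16], and call its definable sets and functions *tame*. One may take the semialgebraic sets. One may also take the globally subanalytic sets, in which case real-analytic functions are tame on every closed ball. We use three standard facts.

- **(F1)** Sets defined from tame sets by first-order formulas are tame. This includes the graph of the subdifferential of a tame function. A tame family of nonempty sets has a tame selection [16].
- **(F2)** A tame function $\phi:(0,a_0)\to\mathbb R$ is $C^1$ for small arguments and has a limit in $[-\infty,\infty]$ at $0$. If the limit is $0$, there is $\epsilon>0$ with $|\phi(a)|<a^\epsilon$ for all small $a$ [16, 17].
- **(F3)** The domain of a lower semicontinuous (lsc) tame function $\Phi$ splits into finitely many tame $C^1$ manifolds on which $\Phi$ is $C^1$. On each, the tangential component of every subgradient is the gradient of the restriction. Moreover, $\Phi$ has finitely many critical values [18].

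If $\phi$ is tame and bounded, then

$$a\phi'(a)\to0\qquad(a\downarrow0).\tag{2}$$

Indeed, the limit exists by (F2), and a nonzero limit would make $\phi$ unbounded. Also, a tame curve lies in a single manifold of (F3) for small $a$. Hence tame curves $z(a)$ and $v(a)\in\partial\Phi(z(a))$ satisfy

$$(\Phi\circ z)'(a)=\langle v(a),z'(a)\rangle\qquad\text{for all small }a>0.\tag{3}$$

### 2.3. Lipschitz selections

**Lemma 2.2** (Finiteness principle [13, Theorem 1.1]). *There is $\gamma=\gamma(d)$ with the following property. Let $U$ map a metric space to the nonempty compact convex subsets of $\mathbb R^d$. If its restriction to every set of at most $2^d$ points has a $K$-Lipschitz selection, then $U$ has a $\gamma K$-Lipschitz selection.*

## 3. Problem setting and ModelBI algorithm

**Assumption 3.1.**

1. $h:\mathbb R^d\to\mathbb R$ is $\sigma$-strongly convex and has a locally Lipschitz gradient.
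2. $R:\mathbb R^d\to\mathbb R$ is convex.
3. $f:\mathbb R^d\to\mathbb R$ is continuous, each $f(\cdot\,;y)$ is lsc, and (1) holds.
4. The level set $\{x:f(x)\le f(x^0)\}$ is bounded.

Fix a closed ball $B$ containing all points within distance $1$ of this level set. Let $L_h$ and $G\ge1$ be Lipschitz constants of $\nabla h$ and $R$ on $B$.

**Assumption 3.2.** For some $\rho\ge0$, one of the following holds.

- **(W)** $f$ is tame on $B$, and $f(\cdot\,;y)+\frac\rho2\|\cdot\|^2$ is convex on $B$ for every $y\in B$.
- **(T)** $(x,y)\mapsto f(x;y)$ is lsc and tame on $B\times B$. For all $x,y\in\operatorname{int}B$ and $\xi\in\partial_xf(x;y)$, there is $\omega$ with $(\xi,\omega)\in\partial f(x;y)$ and $\|\omega\|\le\rho\|x-y\|$.

These assumptions compare with those of [7] as follows.

- Full domain of $h$ is implicit in [7]. Its Assumption 3.3 bounds the Hessian on bounded subsets of $\operatorname{int}\operatorname{dom}h$, which is impossible for a Legendre function whose domain has a boundary. The regularizer in [7] is also real-valued.
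- Condition (W) covers linear and prox-linear models of tame losses. It requires no regularity in the center $y$ beyond (1).
- The subgradient condition in (T) is the form in which Assumption 3.4 of [7] enters the proof of its Lemma 4.4.

**Algorithm 1** (ModelBI [7]). Fix $0<\underline\delta\le\bar\delta<1/L$, $0<\underline\mu\le\bar\mu$ and $p^0\in\partial R(x^0)$. For $k\ge0$, choose any $\delta^k\in[\underline\delta,\bar\delta]$ and $\mu^k\in[\underline\mu,\bar\mu]$, and compute

$$\begin{aligned}
x^{k+1}&\in\operatorname*{argmin}_x\Big\{f(x;x^k)+\tfrac1{\delta^k}D_h(x,x^k)+\mu^kD_R^{p^k}(x,x^k)\Big\},\\
p^{k+1}&=p^k-\tfrac1{\delta^k\mu^k}\big[\nabla h(x^{k+1})-\nabla h(x^k)+\delta^k\xi^{k+1}\big].
\end{aligned}\tag{4}$$

Here $\xi^{k+1}\in\partial_xf(x^{k+1};x^k)$ is any element for which $p^{k+1}\in\partial R(x^{k+1})$. One exists by Fermat's rule and the sum rule.

To treat both cases together, define $\Phi(x,y)$ on $B\times B$ as $f(x)$ under (W) and as $f(x;y)$ under (T). Set $\Phi=+\infty$ elsewhere. Then $\Phi$ is lsc and tame. By *the data* we mean $\Phi$ and the numbers

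$$\sigma,\ L_h,\ G,\ L,\ \rho,\ \underline\delta,\ \bar\delta,\ \underline\mu,\ \bar\mu.$$

The regularizer enters the data only through $G$.

## 4. Global convergence analysis

Assumptions 3.1 and 3.2 hold throughout this section. Unless stated otherwise, $C$ denotes a positive constant that depends only on the data and may change from line to line. For $k\ge1$, put

$$\Delta_k=x^k-x^{k-1},\qquad \tau_k=f(x^{k-1})-f(x^k),\qquad g^k=\mu^{k-1}(p^{k-1}-p^k).$$

We begin with the descent estimate of [7, Lemma 4.1].

**Lemma 4.1** (Sufficient descent). *The iterates stay in the level set, $\|p^k\|\le G$, and*

$$\|\Delta_k\|^2+D_R^{p^{k-1}}(x^k,x^{k-1})\le C\tau_k,\tag{5}$$

$$\|g^k\|\le C,\qquad\|g^k-\xi^k\|\le C\|\Delta_k\|.\tag{6}$$

*Proof.* Comparing $x^k$ with $x^{k-1}$ in the subproblem and using (1) gives

$$\tau_k\ge(1/\bar\delta-L)D_h(x^k,x^{k-1})+\underline\mu D_R^{p^{k-1}}(x^k,x^{k-1}).$$

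This proves (5) and keeps the iterates in the level set, so $\|p^k\|\le G$. The second line of (4) then gives (6). ∎

Next we move to nearby subgradients of $\Phi$. The use of Ekeland's principle for this purpose comes from [5].

**Lemma 4.2** (Nearby subgradients). *For every $k\ge1$ and $r\in(0,1)$, there are $(y,w)$ and $(v,\omega)\in\partial\Phi(y,w)$ such that*

$$\|y-x^k\|\le r,\qquad|\Phi(y,w)-f(x^k)|\le C(r+\tau_k),\qquad\|v-g^k\|+\|\omega\|\le C(r+\tau_k/r).\tag{7}$$

*Proof.* Under (T), take $(y,w)=(x^k,x^{k-1})$, $v=\xi^k$ and the corresponding $\omega$. Then use (1), (5), (6) and $\sqrt{\tau_k}\le r+\tau_k/r$.

Under (W), write the subgradient inequality for the weakly convex function $f(\cdot\,;x^{k-1})$ at $x^k$. Together with (1), (5) and (6), it gives a constant $C_1$ such that

$$f(x)\ge f(x^k)+\langle g^k,x-x^k\rangle-C_1\|x-x^k\|^2-C_1\tau_k\qquad(x\in B).\tag{8}$$

Thus $x^k$ minimizes $\psi(x)=f(x)-\langle g^k,x-x^k\rangle+C_1\|x-x^k\|^2$ on $B$ up to the error $C_1\tau_k$. Ekeland's principle gives $y\in B$ with $\|y-x^k\|\le r$ and $|\psi(y)-\psi(x^k)|\le C_1\tau_k$ that minimizes $\psi+(C_1\tau_k/r)\|\cdot-y\|$ on $B$. Since $y\in\operatorname{int}B$, the function $\psi$ has a subgradient at $y$ of norm at most $C_1\tau_k/r$. This yields $v\in\partial f(y)$ satisfying (7), with $w=x^{k-1}$ and $\omega=0$. ∎

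The following lemma is an approximate form of Euler's identity for homogeneous functions, valid on finitely many points at a time.

**Lemma 4.3** (Euler vectors on finite sets). *Let $c\in\mathbb R$ and $N\ge1$. There are $\epsilon,a_0\in(0,1)$, depending only on $\Phi,c,N$, with the following property. Suppose that $0<a\le a_0$ and*

$$(v_i,\omega_i)\in\partial\Phi(y_i,w_i),\qquad|\Phi(y_i,w_i)-c|\le a\qquad(1\le i\le N).$$

*For nonempty $T\subset\{1,\dots,N\}$, put $d_T=a+\max_{i,j\in T}\|y_i-y_j\|$. Then there are $u_i\in\mathbb R^d$ and $\lambda_T\in[0,1]$ such that, with $\eta=a^\epsilon$,*

$$\begin{gathered}
\|u_i\|\le\eta,\qquad|\langle v_i,u_i\rangle-(\Phi(y_i,w_i)-c)|\le\eta(a+\|\omega_i\|),\\
\|u_i-u_j-\lambda_T(y_i-y_j)\|\le\eta\,d_T\qquad(i,j\in T).
\end{gathered}\tag{9}$$

*Proof.* Let $\phi(a)$ be the supremum of those $\eta\in(0,1]$ for which (9) is unsolvable for some configuration satisfying the hypotheses at $a$. We set $\sup\emptyset=0$. The function $\phi$ is tame, so by (F2) it suffices to show that $\phi(a)\to0$.

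Suppose not. By (F1) and (F2), there are a fixed $\eta>0$ and a tame curve of configurations, parametrized by small $a$, for which (9) is unsolvable. Define

$$u_i(a)=ay_i'(a),\qquad\lambda_T=\lim_{a\downarrow0}\frac{a\,d_T'(a)}{d_T(a)}.$$

The limit exists by (F2) and equals $\lim\log d_T(a)/\log a$ by l'Hôpital's rule. It lies in $[0,1]$ because $a\le d_T(a)\le1+\operatorname{diam}B$.

We apply (2) three times. First, it gives $u_i\to0$ and $aw_i'\to0$. Second, applied to $(\Phi(y_i,w_i)-c)/a$ and combined with (3), it gives

$$\langle v_i,u_i\rangle+\langle\omega_i,aw_i'\rangle=\Phi(y_i,w_i)-c+o(a).$$

Third, applied to $(y_i-y_j)/d_T$ with $i,j\in T$, it gives $u_i-u_j-\lambda_T(y_i-y_j)=o(d_T)$. Hence (9) holds for small $a$, a contradiction. ∎

The exponent $\epsilon$ depends on $N$, whereas we must handle arbitrarily many iterates. The next two results overcome this and use no tameness. In them, $[s,t]$ denotes an interval of integers.

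**Definition 4.4** (Chains and certificates). Let $0<\eta\le1$ and $n\ge1$. An *$\eta$-chain* consists of a convex function $Q:\mathbb R^d\to\mathbb R$, points $x_k$ and subgradients $p_k\in\partial Q(x_k)$ with $\|p_k\|\le1$ for $0\le k\le n$, and numbers $\ell_k>0$, $b_k\in\mathbb R$ for $1\le k\le n$, such that

$$\|x_k-x_{k-1}\|\le\ell_k,\qquad D_Q^{p_{k-1}}(x_k,x_{k-1})\le\eta\ell_k.\tag{10}$$

We give $[0,n]$ the metric $\ell(s,t)=\sum_{s<k\le t}\ell_k$ for $s\le t$. A *certificate* on $S\subset[0,n]$ consists of vectors $u_k$ for $k\in S$ and numbers $0\le\lambda_{st}\le1$ for $s<t$ in $S$, such that

$$\|u_k\|\le\eta,\qquad|\langle p_{k-1}-p_k,u_k\rangle-b_k|\le\eta\ell_k,\tag{11}$$

$$\|u_k-u_s-\lambda_{st}(x_k-x_s)\|\le\eta\,\ell(s,t)\qquad(k\in S\cap[s,t]).\tag{12}$$

The second condition in (11) is omitted for $k=0$.

The certificates on $S$ form a compact convex set. By (12), each is $2$-Lipschitz as a map $k\mapsto u_k$. Put

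$$\kappa=2^d+2,\qquad m_0=0,\qquad m_{j+1}=\kappa+(d\kappa+\kappa^2+1)m_j,\qquad N_d=m_{2d+1}.$$

A certificate on $S$ has *depth $j$* if it extends to a certificate on $S\cup T$ whenever $|T|\le m_j$. Restriction preserves depth. Let $U_j(k)\subset\mathbb R^d$ be the compact convex set of certificates of depth $j$ on $\{k\}$.

A *field of order $q$* on $[s,t]$ is a $2\gamma$-Lipschitz selection of $U_{2q}$ on that interval. Every field satisfies (11), and a field of order $q$ is also a field of every lower order.

**Lemma 4.5** (Existence and refinement of fields). *Suppose that every set of at most $N_d$ indices has a certificate.*

1. *There is a field of order $d$ on $[0,n]$.*
2. *Let $u$ be a field of order $q\ge1$ on $[s,t]$, where $s<t$. There are a field $u'$ of order $q-1$ on $[s,t]$ and a number $0\le\lambda\le1$ such that*

$$\|u_k'-u_s-\lambda(x_k-x_s)\|\le\eta\,\ell(s,t)\qquad(k\in[s,t]).\tag{13}$$

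*Proof.* We first show that a certificate of depth $j+1$ on $S$ extends to one of depth $j$ on any $S'\supset S$ with $|S'|\le\kappa$. For $|T|\le m_j$, let $K_T$ be the set of its extensions to $S'$ that extend further to $S'\cup T$. These are finitely many convex sets in a space of dimension at most $d\kappa+\kappa^2$. Any $d\kappa+\kappa^2+1$ of them intersect, by the definition of $m_{j+1}$. Helly's theorem gives a point in all of them.

The empty certificate has depth $2d+1$. Thus every set of at most $2^d$ indices has a certificate of depth $2d$, and Lemma 2.2 proves part 1.

For part 2, extend $u_s$ to a certificate of depth $2q-1$ on $\{s,t\}$, and put $\lambda=\lambda_{st}$. Let $W(k)$ be the set of vectors in $U_{2q-2}(k)$ that satisfy (13). Given at most $2^d$ indices in $[s,t]$, extend the certificate to include them, with depth $2q-2$. By (12), this gives a $2$-Lipschitz selection of $W$ on those indices. Now apply Lemma 2.2. ∎

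**Proposition 4.6** (Chain estimate). *Consider an $\eta$-chain with $\theta:=\eta^{1/(d+2)^2}\le1/4$, and put $\Lambda=1+\log_2n$. If every set of at most $N_d$ indices has a certificate, then*

$$\Big|\sum_{k=1}^nb_k\Big|\le C(d)\,\theta\,\big(1+\Lambda\,\ell(0,n)\big).\tag{14}$$

*Proof.* In this proof, constants depend only on $d$. For a sequence of vectors $e$, put

$$I_s^t(e)=\sum_{s<k\le t}\langle p_{k-1}-p_k,e_k\rangle.$$

For any vector $\bar p$, summation by parts gives

$$I_s^t(e)=\langle p_s-\bar p,e_s\rangle-\langle p_t-\bar p,e_t\rangle+\sum_{s<k\le t}\langle p_{k-1}-\bar p,e_k-e_{k-1}\rangle.\tag{15}$$

By (11), any two fields on $[s,t]$ satisfy

$$|I_s^t(u-u')|\le2\eta\,\ell(s,t).\tag{16}$$

For $0\le q\le d$, call $[s,t]$ *$q$-flat* if some $q$-dimensional linear subspace $V$ satisfies $\operatorname{dist}(p_k-p_s,V)\le\theta^{q+1}$ for all $k\in[s,t]$.

**Claim.** Let $[s,t]$ be $q$-flat, and let $u$ be a field of order $q$ on it. If $e_k=u_k-\lambda x_k-z$ with $0\le\lambda\le1$ and $z\in\mathbb R^d$, then

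$$|I_s^t(e)|\le C\theta^{-(q+1)^2}\max_{k\in[s,t]}\|e_k\|+C\theta\Lambda\,\ell(s,t).\tag{17}$$

The claim implies (14). Indeed, $[0,n]$ is $d$-flat, so we may take for $e$ the field of Lemma 4.5(1). We then use (11) and $\theta^{-(d+1)^2}\eta\le\theta$.

We prove the claim by induction on $q$. For $q=0$, it follows from (15) with $\bar p=p_s$, because $\|e_k-e_{k-1}\|\le C\ell_k$.

Let $q\ge1$, and let $P$ be the orthogonal projection onto $V$. Subtracting a linear function from $Q$ changes neither Bregman distances nor differences of the $p_k$. We may therefore subtract $\langle p_s,\cdot\rangle$ and work with

$$\|p_k\|\le2,\qquad\|p_k-Pp_k\|\le\theta^{q+1}\qquad(k\in[s,t]).\tag{18}$$

*Step 1: division into pieces.* Put $r_0=s$. As long as $[r_i,t]$ is not $(q-1)$-flat, let $r_{i+1}$ be the least index for which $[r_i,r_{i+1}]$ is not $(q-1)$-flat. This divides $[s,t]$ into *full pieces* $[r_i,r_{i+1}]$ and one final $(q-1)$-flat piece, possibly a single point.

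A full piece becomes $(q-1)$-flat when its last index $k$ is removed, and that index contributes at most $2\|e_k\|$ to $I(e)$. Put $M=\lceil\theta^{-q-1}\rceil$, so that $M\theta^{-q^2}\le2\theta^{-(q+1)^2}$. Summing the induction hypothesis over pieces gives the following.

> $(\ast)$ Estimate (17) holds on every union of at most $2M$ consecutive pieces, even for fields of order $q-1$.

*Step 2: rigidity on a full piece.* Let $[r,r']$ be a full piece, and let $w$ be the difference of two fields on it. We show that

$$\|Pw_r\|\le C\theta^{-q}\ell(r,r')+C\theta\|w_r\|.\tag{19}$$

For $k\in[r,r']$, apply (15) on $[r,k]$ with $\bar p=p_r$. By (16) and the Lipschitz bound on $w$, we get $|\langle p_k-p_r,w_r\rangle|\le C\ell(r,r')$. By (18),

$$|\langle p_k-p_r,Pw_r\rangle|\le C\ell(r,r')+2\theta^{q+1}\|w_r\|.$$

If $Pw_r\ne0$, put $v=Pw_r/\|Pw_r\|$. Since the piece is not $(q-1)$-flat, some $k\in[r,r']$ satisfies

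$$\theta^q<\operatorname{dist}(p_k-p_r,V\cap v^\perp)\le|\langle p_k-p_r,v\rangle|+2\theta^{q+1}.$$

Thus $|\langle p_k-p_r,v\rangle|\ge\theta^q/2$, and (19) follows.

*Step 3: choice of cut points.* Arrange the full pieces in consecutive groups of $M$, leaving fewer than $M$ at the end. Let $m$ be the number of groups. If $m\le1$, then $(\ast)$ proves the claim, so assume $m\ge2$.

Let $[s_i,s_i']$ be a shortest piece of group $i$, and put $\nu_i=\ell(s_i,s_i')$. Then $\sum_i\nu_i\le\theta^{q+1}\ell(s,t)$. Each of $[s,s_1]$, $[s_i,s_{i+1}]$ and $[s_m,t]$ consists of at most $2M$ pieces. By $(\ast)$, it remains to estimate $I_{s_1}^{s_m}(e)$.

For $i<j$, define

$$\varepsilon_{ij}=\theta\,\ell(s_i,s_j)+\theta^{-q}(\nu_i+\dots+\nu_j).$$

These numbers increase with the interval $[i,j]$, and $\theta\ell(s_i,s_j')\le\varepsilon_{ij}$. For any family of intervals $[i,j]$ that meet only at endpoints,

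$$\sum\varepsilon_{ij}\le3\theta\,\ell(s,t).\tag{20}$$

Apply Lemma 4.5(2) to $u$ on $[s_i,s_j']$, and call the resulting field and number $u^{ij}$ and $\lambda^{ij}$. On this interval, $\|u_k-u_k^{ij}\|\le C\ell(s_i,s_j')$. Using (19) on $[s_l,s_l']$, and then (13), we obtain

$$\big\|P\big(u_{s_l}-u_{s_i}-\lambda^{ij}(x_{s_l}-x_{s_i})\big)\big\|\le C\varepsilon_{ij}\qquad(i\le l\le j).\tag{21}$$

*Step 4: adjacent cut points.* Put $Q_{ij}=Q(x_{s_j})-Q(x_{s_i})$. By convexity, $Q_{ij}$ lies between $\langle p_{s_i},x_{s_j}-x_{s_i}\rangle$ and $\langle p_{s_j},x_{s_j}-x_{s_i}\rangle$. Hence (18) gives

$$|Q_{ij}|\le2\|P(x_{s_j}-x_{s_i})\|+\varepsilon_{ij}.\tag{22}$$

Summing the second inequality of (10) gives

$$\Big|Q_{ij}-\sum_{s_i<k\le s_j}\langle p_{k-1},x_k-x_{k-1}\rangle\Big|\le\varepsilon_{ij}.\tag{23}$$

Define

$$E_{ij}=\sum_{s_i<k\le s_j}\langle p_{k-1},u_k-u_{k-1}\rangle-\lambda^{ij}Q_{ij}.$$

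Let $j=i+1$ and $\bar e_k=u_k-u_{s_i}-\lambda^{ij}(x_k-x_{s_i})$. By (15) with $\bar p=0$, and by (23),

$$|E_{ij}|\le|I_{s_i}^{s_j}(\bar e)|+|\langle p_{s_j},\bar e_{s_j}\rangle|+\varepsilon_{ij}.$$

The middle term is at most $C\varepsilon_{ij}$, by (18), (21) and $\|\bar e_{s_j}\|\le C\ell(s_i,s_j)$. In the first term, (16) allows us to replace $\bar e$ by $\bar e+u^{ij}-u$, with error at most $2\varepsilon_{ij}$. By (13), this new sequence is bounded by $\eta\ell(s_i,s_j')$. Applying $(\ast)$ to it, and using $\theta^{-(q+1)^2}\eta\le\theta$, we find

$$|E_{i,i+1}|\le C\varepsilon_{i,i+1}+C\theta\Lambda\,\ell(s_i,s_{i+1}).\tag{24}$$

*Step 5: sewing.* For $i<l<j$,

$$E_{ij}-E_{il}-E_{lj}=(\lambda^{il}-\lambda^{ij})Q_{il}+(\lambda^{lj}-\lambda^{ij})Q_{lj}.$$

Subtracting instances of (21) shows that

$$|\lambda^{il}-\lambda^{ij}|\,\|P(x_{s_l}-x_{s_i})\|+|\lambda^{lj}-\lambda^{ij}|\,\|P(x_{s_j}-x_{s_l})\|\le C\varepsilon_{ij}.$$

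By (22), it follows that $|E_{ij}-E_{il}-E_{lj}|\le C\varepsilon_{ij}$. Bisect $[1,m]$ repeatedly until only adjacent pairs remain. This takes at most $\Lambda$ generations. Using (20) in each generation and (24) at the end gives

$$|E_{1m}|\le C\theta\Lambda\,\ell(s,t).$$

Finally, (15) and (23) give

$$|I_{s_1}^{s_m}(e)|\le4\max_k\|e_k\|+|E_{1m}|+|\lambda^{1m}-\lambda|\,|Q_{1m}|+\varepsilon_{1m}.$$

By (21) and the definition of $e$,

$$|\lambda^{1m}-\lambda|\,\|P(x_{s_m}-x_{s_1})\|\le2\max_k\|e_k\|+C\varepsilon_{1m}.$$

Together with (20) and (22), these bounds prove (17). ∎

We now return to Algorithm 1.

**Lemma 4.7** (Number of iterates in a band). *For each $c\in\mathbb R$, there are $\alpha\in(0,1)$ depending only on $\Phi$ and $c$, and $a_c>0$ depending only on $c$ and the data, with the following property. For $0<a\le a_c$, each of the two sets*

$$\{k:\ a<\pm(f(x^k)-c)\le2a\}$$

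*has at most $a^{\alpha-1}$ elements.*

*Proof.* Take $\epsilon$ from Lemma 4.3 with $N=N_d$. Below, "small $a$" refers to a threshold depending only on $c$ and the data.

By monotonicity, each of the two sets consists of consecutive integers. Suppose that one contains $n+2$ of them, where $1\le n\le1/a$, and relabel these as $-1,0,\dots,n$. Then $\sum_{k=0}^n\tau_k\le a$.

For $0\le k\le n$, let $(y_k,w_k,v_k,\omega_k)$ be given by Lemma 4.2 with $r=a^{1+\epsilon/2}$. By (7), $|\Phi(y_k,w_k)-c|\le C_2a$ for a constant $C_2$ depending only on the data. Define

$$x_k=x^k,\qquad p_k=\frac{p^k}G,\qquad Q=\frac RG,\qquad\eta=a^{\epsilon/3},$$

$$\ell_k=a+\frac{\tau_k}a+\|\Delta_k\|,\qquad b_k=\frac{\Phi(y_k,w_k)-c}{G\mu^{k-1}}.$$

By (5) and $\tau_k\le a\ell_k$, this is an $\eta$-chain for small $a$. Also, $\ell(0,n)\le na+1+C\sqrt{na}\le C$.

Let $S$ be a nonempty set of at most $N_d$ indices. Apply Lemma 4.3 to its points, repeated if necessary, with $C_2a$ in place of $a$. By (7) and (9), the resulting vectors satisfy $\|u_k\|\le Ca^\epsilon$ and, for $k\ge1$,

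$$|\langle p_{k-1}-p_k,u_k\rangle-b_k|\le Ca^\epsilon(a+\tau_k/r)\le Ca^{\epsilon/2}\ell_k.$$

For $s<t$ in $S$, take $T=S\cap[s,t]$. Since $\ell(s,t)\ge a$, every $k\in T$ satisfies

$$\|u_k-u_s-\lambda_T(x_k-x_s)\|\le Ca^\epsilon\ell(s,t)+2r\le Ca^{\epsilon/2}\ell(s,t).$$

So $S$ has a certificate when $a$ is small, and Proposition 4.6 applies.

On the other hand, the numbers $f(x^k)-c$ all have the same sign, so (7) gives

$$\Big|\sum_{k=1}^nb_k\Big|\ge\frac{na}{G\bar\mu}-C(nr+a)\ge\frac{na}{G\bar\mu}-Ca^{\epsilon/2}.$$

Comparison with (14) yields $na\le Ca^{\epsilon/(3(d+2)^2)}\log(1/a)$. With $\alpha=\epsilon/(4(d+2)^2)$, it follows that $n+2\le a^{\alpha-1}$ for small $a$.

This excludes $n=\lfloor1/a\rfloor$. Hence the set has fewer than $\lfloor1/a\rfloor+2$ elements, and we may take $n+2$ to be its cardinality. Sets with at most two elements satisfy the bound trivially for small $a$. ∎

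**Theorem 4.8** (Uniform finite length property). *Let Assumptions 3.1 and 3.2 hold. There is a constant $C_*$, depending only on the data, such that every sequence generated by Algorithm 1 satisfies*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C_*.$$

*In particular, the same $C_*$ serves for all convex $R:\mathbb R^d\to\mathbb R$ that are $G$-Lipschitz on $B$.*

*Proof.* Fix $c$ and $0<a\le a_c$. Consider the steps $k$ for which

$$a<\max\{|f(x^{k-1})-c|,\ |f(x^k)-c|\}\le2a.$$

By Lemma 4.7, there are at most $4a^{\alpha-1}$ of them. Their decreases $\tau_k$ sum to at most $4a$. By (5) and the Cauchy-Schwarz inequality, their total length is at most $Ca^{\alpha/2}$. Steps with both values equal to $c$ have length zero. Summing over $a,a/2,a/4,\dots$ gives

$$\sum\big\{\|\Delta_k\|:\ f(x^{k-1}),f(x^k)\in[c-2a,c+2a]\big\}\le\frac{Ca^{\alpha/2}}{1-2^{-\alpha/2}}.\tag{25}$$

Cover the compact set $f(B)$ by finitely many intervals $(c-2a_c,c+2a_c)$. The cover depends only on the data. Estimate (25) controls all steps whose two values lie in one of these intervals. Every other step leaves an interval of the cover. By monotonicity this happens at most once per interval, and such a step has length at most $\operatorname{diam}B$. ∎

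**Corollary 4.9** (Rates and criticality). *Under the same assumptions, $x^k$ converges to a point $x^*$, and*

$$\min_{0\le k\le n}\|x^{k+1}-x^k\|^2\le\frac{C_*^2}{(n+1)^2}.$$

*There is $\beta>0$, depending only on $\Phi$ and $f(x^*)$, such that*

$$f(x^k)-f(x^*)=O(k^{-1-\beta}),\qquad\|x^k-x^*\|=O(k^{-\beta/2}).\tag{26}$$

*The implied constants in (26) may depend on the sequence. Under (W), we also have $0\in\partial f(x^*)$, and $\beta$ can be chosen to depend only on $f|_B$.*

*Proof.* Convergence and the first bound follow from Theorem 4.8.

Put $c=f(x^*)$ and $e_k=f(x^k)-c$. If some $e_k$ vanishes, the iterates are constant from then on. Otherwise, summing Lemma 4.7 over dyadic bands gives $k=O(e_k^{\alpha-1})$, and (25) gives $\|x^k-x^*\|=O(e_k^{\alpha/2})$. This proves (26) with $\beta=\alpha/(1-\alpha)$.

As in [3], criticality comes from the boundedness of $p^k$. We have

$$\frac{\sum_{k=1}^ng^k/\mu^{k-1}}{\sum_{k=1}^n1/\mu^{k-1}}=\frac{p^0-p^n}{\sum_{k=1}^n1/\mu^{k-1}}\longrightarrow0.\tag{27}$$

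Under (W), for fixed $x\in B$, (6) and (8) give

$$f(x)\ge f(x^*)+\langle g^k,x-x^*\rangle-C_1\|x-x^*\|^2+o(1).$$

Averaging as in (27) yields $f(x)\ge f(x^*)-C_1\|x-x^*\|^2$. Since $x^*\in\operatorname{int}B$, we get $0\in\partial f(x^*)$. By (F3), only finitely many values $f(x^*)$ are then possible, and we take the least of their exponents. ∎

**Remark 1** (Mirror descent). Let $f$ be tame on closed balls, with bounded level sets and an $L_f$-Lipschitz gradient. Let $J:\mathbb R^d\to\mathbb R$ be any $\sigma$-strongly convex function. The iteration

$$z^{k+1}=z^k-\delta^k\nabla f(x^k),\qquad x^k=\nabla J^*(z^k)$$

is Algorithm 1 with the linear model, $h=\frac\sigma2\|\cdot\|^2$, $R=J-h$ and $\mu^k=1/\delta^k$. Hence, for step sizes in a compact subset of $(0,\sigma/L_f)$, the sequence $x^k$ has finite length and converges to a critical point. The function $J$ need not be smooth or tame.

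## 5. Application to phase retrieval problems

We revisit the two models of [7, Section 5]. Let the measurement vectors $a_1,\dots,a_m$ span $\mathbb R^d$, so that both losses are coercive, and let $b_i\ge0$. The regularizer may be any real-valued convex function.

### 5.1. Model A

Take $h=\frac12\|\cdot\|^2$ and

$$f(x)=\frac1m\sum_i|\langle a_i,x\rangle^2-b_i^2|,\qquad f(x;y)=\frac1m\sum_i\big|\langle a_i,y\rangle^2-b_i^2+2\langle a_i,y\rangle\langle a_i,x-y\rangle\big|.$$

**Proposition 5.1.** *With $L=\frac2m\sum_i\|a_i\|^2$, the iterates of Algorithm 1 have finite length and converge to a critical point of $f$. The rates (26) hold with an exponent independent of $R$.*

*Proof.* The model error is at most $\frac1m\sum_i\langle a_i,x-y\rangle^2$, which gives (1). The loss is semialgebraic and the models are convex, so (W) holds with $\rho=0$. ∎

### 5.2. Model B

Here

$$f(x)=\frac1m\sum_i(|\langle a_i,x\rangle|-b_i)^2,\qquad f(x;y)=\frac1m\sum_i\Big(\sqrt{\langle a_i,x\rangle^2+\tfrac14\langle a_i,x-y\rangle^4}-b_i\Big)^2.$$

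We take $h=\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$, for which the MAP holds globally.

**Proposition 5.2.** *With $L=\frac1m\sum_i(2b_i\|a_i\|^2+4\|a_i\|^4)$, the iterates of Algorithm 1 have finite length and converge to a Clarke critical point of $f$.*

*Proof.* As in [7, Proposition 5.2], the model error is at most

$$\frac1m\sum_i\big(b_i\|a_i\|^2\|x-y\|^2+\tfrac14\|a_i\|^4\|x-y\|^4\big).$$

Since $D_h(x,y)\ge\frac12\|x-y\|^2+\frac1{16}\|x-y\|^4$, (1) holds.

The model is semialgebraic and locally Lipschitz, and on $B$ it satisfies

$$|f(x;y)-f(x;y')|\le C(\|x-y\|+\|x-y'\|)\|y-y'\|.\tag{28}$$

By [15, Corollary 10.11], each $\xi\in\partial_xf(x;y)$ extends to some $(\xi,\omega)\in\partial f(x;y)$. At interior points, (28) gives $\|\omega\|\le2C\|x-y\|$. Thus (T) holds, and Theorem 4.8 applies.

The loss is a smooth function minus a convex one. Its Clarke subdifferential at $x^*$ is therefore the compact convex set

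$$K=\Big\{\frac2m\sum_i(\langle a_i,x^*\rangle-b_is_i)a_i:\ s_i\in\partial|\cdot|(\langle a_i,x^*\rangle)\Big\}.$$

Clarke's sum and chain rules give $\xi^k=\frac2m\sum_i(\langle a_i,x^k\rangle-b_is_i^k)a_i+O(\|\Delta_k\|)$. Here $s_i^k$ is the first component of a subgradient of the Euclidean norm at $(\langle a_i,x^k\rangle,\frac12\langle a_i,\Delta_k\rangle^2)$. Hence $\operatorname{dist}(\xi^k,K)\to0$, and (6) and (27) imply $0\in K$. ∎

## 6. Examples

In all three examples, $h=\frac12\|\cdot\|^2$ and $\mu^k=\mu=1$.

**Example 6.1** (The surrogate need not be KL). Let $d=1$, $f(x;y)=f(x)=x^2/2$ and

$$R(x)=\sum_{j\ge1}t_j|x-t_j|,\qquad t_j=2^{-j}.$$

Put $z_j=\max\partial R(t_j)$. Then $\partial R(t_j)=[z_j-2t_j,z_j]$ contains $z_j-t_j$, and $t_j\in\partial R^*(z_j)$. So $(t_j,t_j,z_j)$ is a critical point of $F$ with value $t_j^2/2>0$. These points tend to the critical point $(0,0,-1)$, where $F=0$. The KL property fails there, so [7, Theorem 4.6] does not apply. Theorem 4.8 applies through (W).

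**Example 6.2** (Polynomial rates are unavoidable). Keep the same loss and model, and take $L=1/2$, $\delta^k=1$ and $x^0>0$. Let $R(x)=|x|^{1+1/j}/(1+1/j)$ with $j\ge2$. The update reads $2x^{k+1}+p^{k+1}=x^k+p^k$. Hence $x^k=(p^k)^j$ is positive and decreasing, and $p^k-p^{k+1}\le(p^{k+1})^j$. The mean value theorem gives

$$(p^{k+1})^{1-j}-(p^k)^{1-j}\le j-1.$$

Thus $f(x^k)$ is at least a positive multiple of $k^{-2j/(j-1)}$. Since $j$ is arbitrary, no exponent $\beta>1$ in (26) serves for all regularizers, even for this quadratic loss.

**Example 6.3** (Criticality can fail under (T)). In $\mathbb R^2$, let

$$f(x)=\tfrac12(x_1+1)^2+\tfrac12x_2^2,\qquad f(x;y)=f(x)+\min\{|x_1|,\|x-y\|^2\},\qquad R(x)=|x_1|.$$

The MAP holds with $L=2$. The model is semialgebraic, locally Lipschitz and satisfies (28), so (T) holds.

With $\delta^k=1/4$, the sequence $x^k=(0,(4/5)^k)$, $p^k=0$, $\xi^k=x^k$ satisfies (4). Indeed, $x^{k+1}$ solves the subproblem without the nonnegative minimum term, and that term vanishes at $x^{k+1}$. Moreover, $\partial_xf(x^{k+1};x^k)=[0,2]\times\{x_2^{k+1}\}$ contains $\xi^{k+1}$.

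The limit is $0$, but $\nabla f(0)=(1,0)$. The criticality assertion of [7, Corollary 4.7] therefore needs a further hypothesis on the model, such as the weak convexity in (W).

## 7. Conclusion

Under Assumptions 3.1 and 3.2, ModelBI has finite length for every real-valued convex regularizer, with a bound that involves the regularizer only through a Lipschitz constant. For uniformly weakly convex models, the limit is critical and one polynomial rate exponent serves for all regularizers.

The constants obtained here are not explicit, and we have not determined the best exponent for a given loss. The proof also uses polynomial boundedness, in Lemma 4.3, and leaves open whether the theorem extends to all o-minimal structures.
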